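# The Exact Noise Amplification in Stable Tensor Principal Component Recovery: Optimal Error Bounds and Semidefinite Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** Multi-way sensor data often carry both dense noise and sparse gross errors. For a tensor of low tubal rank, the existing stability guarantee exceeds the noise level $\delta$ by a factor that grows polynomially with the dimensions. We determine the best possible factor. Suppose that a random fraction $\rho<1/2$ of the entries is corrupted by arbitrary values. We construct an estimator that recovers both components with error $(1+o(1))\,\delta/\sqrt{1-2\rho}$, and we prove that no estimator has a smaller constant. Joint incoherence is not assumed, and the incoherence condition is optimal up to the cube of an iterated logarithm. The estimator is not efficient in general. However, a semidefinite program of polynomial size attains the same constant at moderate rank, and at every admissible rank when a rough estimate of the column space is available.

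**Keywords:** tensor robust PCA; minimax error; tensor SVD; Chebyshev center; semidefinite programming

## 1. Introduction

Cameras, spectrometers and sensor networks record three-way arrays that are often well described by a few principal components. All readings may be slightly inaccurate, and some are entirely wrong. The usual model for such data is

$$M=L_0+S_0+E_0\in\mathbb R^{n_1\times n_2\times n_3},\qquad \|E_0\|_F\le\delta, \tag{1}$$

where $L_0$ has low tubal rank and $S_0$ is sparse. Put $n_{(1)}=\max\{n_1,n_2\}$, $n_{(2)}=\min\{n_1,n_2\}$ and $d=n_1n_2n_3\ge2$.

Fang, Wei and Zhang [1] studied Stable Tensor Principal Component Pursuit,

$$\min_{L,S}\ \|L\|_{\rm TNN}+(n_{(1)}n_3)^{-1/2}\|S\|_1\quad\text{s.t.}\quad\|M-L-S\|_F\le\delta, \tag{2}$$

in which TNN is the tubal nuclear norm. For an incoherent $L_0$ and a small random fraction of corruptions, their Theorem 1 states that

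$$\|\hat L-L_0\|_F\le C\sqrt{n_{(2)}n_3}\,\delta,\qquad\|\hat S-S_0\|_F\le C\sqrt d\,\delta. \tag{3}$$

How much of this amplification belongs to the problem itself? We show that the unavoidable factor is $(1-2\rho)^{-1/2}$, where $\rho$ is the corrupted fraction.

- **Error.** A new estimator replaces both factors in (3) by $(1-2\rho)^{-1/2}+o(1)$. A lower bound matches this constant for each component.
- **Assumptions.** The joint incoherence condition of [1] is removed, and the admissible rank grows by a factor of nearly $n_3\log d$. Every $\rho<1/2$ is allowed, and the corrupted values may depend on their locations.
- **Computation.** In two regimes, a semidefinite program (SDP) of polynomial size attains the same bound.

Section 2 collects notation and earlier results. Section 3 presents the estimator with its upper and lower bounds, Section 4 gives the SDP, and Section 5 concludes. All proofs are in Appendix A.

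## 2. Preliminaries and Related Works

**Notations.** Capital letters denote real 3-way tensors, $\odot$ is the entrywise product, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. For a set $\Omega$ of positions, $1_\Omega$ is its indicator tensor and $\mathcal P_\Omega X=1_\Omega\odot X$. The all-ones tensor is $\mathbb 1$, and $e_{ijk}$ is a standard basis tensor. Logarithms are natural, and $c,C,C_0,C_1$ are positive absolute constants.

### 2.1. Tensor Singular Value Decomposition

The bold letter $\mathbf A=\mathrm{bcirc}(A)$ denotes the block circulant matrix formed from the frontal slices of $A$. The t-product [2], written here as $AB$, and the transpose are characterized by

$$\mathrm{bcirc}(AB)=\mathbf A\mathbf B,\qquad\mathrm{bcirc}(A^\top)=\mathbf A^\top.$$

The map bcirc also preserves entrywise products, and $\langle A,B\rangle=n_3^{-1}\langle\mathbf A,\mathbf B\rangle$. Each horizontal slice $A(i,:,:)$ appears, rearranged, as $n_3$ rows of $\mathbf A$. Each lateral slice likewise appears as $n_3$ columns. We use the norms

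$$\|A\|_{\rm sp}=\sigma_{\max}(\mathbf A),\qquad\|A\|_{(p)}=\Big(n_3^{-1}\sum_l\sigma_l(\mathbf A)^p\Big)^{1/p}.$$

Thus $\|A\|_{(1)}=\|A\|_{\rm TNN}$ and $\|A\|_{(2)}=\|A\|_F$. A tensor of tubal rank $r$ has a t-SVD $U\Sigma V^\top$, where $U$ and $V$ have $r$ lateral slices and $U^\top U=V^\top V=I$.

**Definition 1** (Projection tensor). A tensor $P$ is a *projection* if $P=P^\top=PP$. We write $P^\perp=I-P$. A projection satisfies $\|P(i,:,:)\|_F^2=P_{ii1}$.

### 2.2. Related Works

Exact recovery without noise is due to Candès et al. [3] for matrices and to Lu et al. [4] for tensors. For $n\times n$ matrices with arbitrary bounded noise, Wright et al. [5] conjectured a constant amplification factor for the convex program. The bounds of [6,7] have order $n\delta$, and the bound stated in [8] has order $\sqrt n\,\delta$. Near-optimal rates are known for independent random noise when the rank and condition number are bounded [9]. The tensor bounds of [10] do not vanish with the noise.

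Chen [11] showed that matrix decomposition requires $\mu r=O(n/\log n)$, where $\mu$ is the incoherence parameter. He also showed that, under the planted clique conjecture, efficient algorithms cannot dispense with joint incoherence. In matrix completion, the corresponding single-logarithm threshold was recently attained [12].

Our proofs borrow several ideas.

- Lemma A3 is a selection theorem in the tradition of Talagrand [13] and Bourgain [14]. Its mechanism, one greedy descent budget shared by all scales, is that of Burstein, Iosevich and Krause [15].
- Building the descent potential from a martingale inequality follows Pisier [16]; see also [17].
- Relaxed Chebyshev centers appear in [18].
- Sum-of-squares relaxations of identifiability proofs come from [19,20]. Arguments based on the overlap of two clean sets near breakdown appear in [21].

What we add is a martingale bound for differences of incoherent tensors (Lemma A2) and the determination of the exact constant.

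## 3. Theoretical Guarantee for Stable Tensor Recovery

### 3.1. The Proposed Estimator

**Definition 2** (Incoherent class). Fix $\nu_1,\nu_2\in(0,1]$ and put $\nu=\max\{\nu_1,\nu_2\}$. The class $\mathcal L$ consists of all tensors $L$ for which there are projections $P,Q$ with

$$PL=L=LQ,\qquad\max_iP_{ii1}\le\nu_1,\qquad\max_jQ_{jj1}\le\nu_2. \tag{4}$$

**Definition 3** (Admissible decomposition). Fix $\beta\in(0,1/2)$. A decomposition $M=L+S+E$ is *admissible* if $L\in\mathcal L$, $\|E\|_F\le\delta$, and

$$\|\mathcal P_{\operatorname{supp}S}(L'-L)\|_F^2\le\beta\,\|L'-L\|_F^2\quad\text{for all }L'\in\mathcal L. \tag{5}$$

Condition (5) says that the entries declared corrupt cannot hide much of the difference between $L$ and any competitor.

We define $\hat L$ as the center of the smallest Frobenius ball containing the $L$-components of all admissible decompositions. We define $\hat S$ in the same way from the $S$-components. Both are zero if there is no admissible decomposition.

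### 3.2. A Theorem for Optimal Stable Recovery

**Assumption 1.** $L_0$ is a fixed member of $\mathcal L$.

**Assumption 2.** $\Omega$ is uniformly distributed among the sets of $\rho d$ positions, and $S_0$ vanishes outside $\Omega$.

**Theorem 1** (An Upper Bound on the Estimation Error). *There is an absolute constant $c>0$ with the following property. Let Assumptions 1 and 2 hold, let $\varepsilon>0$ and $\beta=\rho+\varepsilon<1/2$, and suppose that*

$$\nu\,\log^3(e/\nu)\,\log d\le c\,\varepsilon^4. \tag{6}$$

*Then, with probability at least $1-d^{-10}$ over $\Omega$,*

$$\max\big\{\|\hat L-L_0\|_F,\ \|\hat S-S_0\|_F\big\}\le\frac{\delta}{\sqrt{1-2\rho-2\varepsilon}}. \tag{7}$$

*The bound holds simultaneously for all $\delta\ge0$, all $S_0$ vanishing outside $\Omega$, and all $E_0$ with $\|E_0\|_F\le\delta$.*

**Remark 1.** Put $N=n_{(1)}n_3$. Theorem 1 of [1] assumes that $\rho$ is small and that $L_0=U\Sigma V^\top$ satisfies

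$$\|U(i,:,:)\|_F^2\le\frac{\mu r}{n_1n_3},\quad\|V(j,:,:)\|_F^2\le\frac{\mu r}{n_2n_3},\quad\|UV^\top\|_\infty^2\le\frac{\mu r}{d},\quad r\le\frac{c_rn_{(2)}}{\mu\log^2N}. \tag{8}$$

(I). Taking $P=UU^\top$ and $Q=VV^\top$ gives $L_0\in\mathcal L$ with $\nu_i=\mu r/(n_in_3)$. Hence $\nu\le c_r/(n_3\log^2N)$. The third condition in (8), joint incoherence, is not used.

(II). We have $x\log^3(e/x)\le Cx^{3/4}$ on $(0,1]$ and $d\le N^2$. So under (8) the left side of (6) is $O(c_r^{3/4}/\sqrt{\log N})$. Theorem 1 therefore covers the whole setting of [1], with $\varepsilon\to0$ as $N\to\infty$.

(III). For fixed $\varepsilon$, condition (6) allows $\nu$ of order $1/(\log d\,(\log\log d)^3)$. Even at $\delta=0$, this goes beyond the range $\nu=O(1/\log^2N)$ of [4].

**Theorem 2** (Lower Bounds). *Let $0<\rho<1/2$.*

(I). *Suppose that $\mathcal L\ne\{0\}$ and $\delta>0$. For every estimator $\hat L(M)$ there is a constant tensor $L_0\in\mathcal L$ with the following property. For at least half of the sets $\Omega$, some $S_0$ supported on $\Omega$ and some $E_0$ of norm $\delta$ give*

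$$\|\hat L-L_0\|_F\ge\frac{\delta}{\sqrt{1-2\rho}}.$$

*The same statement holds for every estimator of $S_0$.*

(II). *Let $n_1=n_2$ be a multiple of a positive integer $b\le\log d/(2\log(1/\rho))$, and let $\nu_1=\nu_2>1/b$. Every estimator fails to recover some $L_0\in\mathcal L$ from the noiseless data $L_0-\mathcal P_\Omega L_0$, with probability at least $\frac12\big(1-(d+1)e^{-\sqrt d/b}\big)$.*

**Remark 2.** Constant tensors satisfy the three incoherence conditions in (8) with $r=1$ and the least possible value $\mu=n_3$. So the constant in (7) cannot be improved under the assumptions of [1] either. Part (II) is a tensor form of the obstruction in [11,22]. It shows that, for fixed $\rho$ and $\varepsilon$, condition (6) is sharp up to a factor of order $(\log\log d)^3$.

## 4. Algorithms

### 4.1. A Semidefinite Program

Treat the entries of tensors $L,S,E,W,P,Q$ as unknowns. Put

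$$Z=W-\rho\mathbb 1,\qquad\mathcal J(X)=X-P^\perp XQ^\perp,\qquad\zeta=6\sqrt{n_3(n_{(1)}+\log d)}.$$

Impose (C1)–(C3) and one of (C4a), (C4b).

- **(C1)** $L+S+E=M$, $\ \|E\|_F^2\le\delta^2$, $\ W\odot W=W$, $\ W\odot S=S$.
- **(C2)** $P$ and $Q$ are projections satisfying (4).
- **(C3)** The quadratic form $X\mapsto\frac\varepsilon2\|X\|_F^2-\langle Z,\mathcal J(X)\odot\mathcal J(X)\rangle$ is positive semidefinite.
- **(C4a)** The matrix $\begin{pmatrix}\zeta\mathbf I&-\mathbf Z\\-\mathbf Z^\top&\zeta\mathbf I\end{pmatrix}$ is positive semidefinite.
- **(C4b)** For a given projection $\tilde P$, the matrix $(\varepsilon/8)^2\mathbf I-(\mathbf P-\tilde{\mathbf P})^2$ is positive semidefinite.

Each inequality says that a symmetric matrix of polynomials, possibly of size one, is positive semidefinite. Replace it by the equation that this matrix equals $\Gamma\Gamma^\top$, where $\Gamma$ is a matrix of new unknowns. Add one more unknown, and require the vector of all unknowns to have squared norm $d^{C}(1+\|M\|_F+\delta)^2$ for a large constant $C$. We obtain $d^{O(1)}$ polynomial equations $f_l=0$ of bounded degree.

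A *pseudo-expectation* of degree $k_0$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $k_0$ such that

$$\tilde{\mathbb E}1=1,\qquad\tilde{\mathbb E}g^2\ge0,\qquad\tilde{\mathbb E}(gf_l)=0$$

whenever these expressions have degree at most $k_0$. We fix $k_0$ to be a large even absolute constant.

**Algorithm 1** (Relaxed Chebyshev centers).

1. Maximize $\tilde{\mathbb E}\|L\|_F^2-\|\tilde{\mathbb E}L\|_F^2$ over all pseudo-expectations, and output $\hat L=\tilde{\mathbb E}L$.
2. Maximize $\tilde{\mathbb E}\|S\|_F^2-\|\tilde{\mathbb E}S\|_F^2$ over all pseudo-expectations, and output $\hat S=\tilde{\mathbb E}S$.

The objectives are concave quadratics, so each step is an SDP of size $d^{O(1)}$.

Let $\mathbf P_0$ and $\mathbf Q_0$ be the orthogonal projections onto the column and row spaces of $\mathbf L_0$. They are polynomials in $\mathbf L_0\mathbf L_0^\top$ and $\mathbf L_0^\top\mathbf L_0$, so they come from projection tensors $P_0,Q_0$. Being the smallest projections that fix $L_0$, they satisfy (4).

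**Theorem 3** (Guarantee for Algorithm 1). *Under the assumptions of Theorem 1, the output of Algorithm 1 satisfies the conclusion of Theorem 1 in each of the following cases.*

(I). *Constraint (C4a) is used, and $40\zeta\sqrt{\nu_1\nu_2}\le\varepsilon$.*

(II). *Constraint (C4b) is used, and $\|\tilde P-P_0\|_{\rm sp}\le\varepsilon/8$. Here $\tilde P$ may depend on the data.*

**Remark 3.** In the notation of (8), case (I) reads

$$\mu r\le\frac{\varepsilon}{240}\sqrt{\frac{d}{n_{(1)}+\log d}}.$$

This has order $\varepsilon\sqrt{n_{(2)}n_3}$ when $\log n_3\le n_{(1)}$. In the symmetric matrix model, raising the exponent $1/2$ would contradict the planted clique conjecture [11].

### 4.2. Refining Principal Component Pursuit

At small noise, Program (2) supplies the projection needed in case (II).

**Corollary 1.** *Let $\sigma>0$ be a known lower bound on the nonzero singular values of $\mathbf L_0$. Given an estimate $\tilde L$, let $\tilde{\mathbf P}$ project onto the left singular vectors of $\tilde{\mathbf L}$ whose singular values exceed $\sigma/2$. If*

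$$\|\tilde L-L_0\|_{\rm sp}\le\varepsilon\sigma/16, \tag{9}$$

*then case (II) of Theorem 3 applies. If $(L_0,S_0)$ is the unique solution of (2) for noiseless data, then every solution of (2) satisfies (9) once $\delta\le\delta_0$, for some $\delta_0=\delta_0(L_0,S_0,\varepsilon,\sigma)>0$.*

The uniqueness required here is the conclusion of the exact recovery theorem of [4].

## 5. Conclusions

The minimax noise amplification in Model (1) is asymptotically $(1-2\rho)^{-1/2}$ for both components, under weaker assumptions than those behind (3). The bounds concern new estimators, and we make no such claim for Program (2) itself. The SDP is large, and we have not tested it numerically.

Two questions remain open. The first is whether (7) can be attained efficiently under (8) at all ranks and all noise levels. The second is whether the factor $\log^3(e/\nu)$ in (6) can be removed.

## Appendix A. Proofs of Lemmas and Theorems

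In the *Bernoulli model*, each position belongs to $\Omega$ independently with probability $\rho$. The size $\rho d$ is a mode of $|\Omega|$, so it has probability at least $1/(d+1)$. Conditioning on this size gives Assumption 2. Hence a failure probability in the Bernoulli model grows by a factor of at most $d+1\le d^2$ under Assumption 2.

### Appendix A.1. The Proof of Theorem 1

#### Appendix A.1.1. Key Lemmas for the Proof of Theorem 1

**Lemma A1.** *Let $L,L'\in\mathcal L$ have projections $(P,Q)$ and $(P',Q')$. Put*

$$H=L'-L,\qquad K=P^\perp HQ^\perp,\qquad J=H-K=PH+P^\perp HQ.$$

*Then $\|J\|_F^2+\|K\|_F^2=\|H\|_F^2$ and $K=AX=YB$, where*

$$A=P^\perp P',\qquad X=HQ^\perp,\qquad Y=P^\perp H,\qquad B=Q'Q^\perp.$$

*Moreover, $\|X\|_F,\|Y\|_F\le\|H\|_F$, and for all $i,j$,*

$$\|A\|_{\rm sp},\|B\|_{\rm sp}\le1,\qquad\|A(i,:,:)\|_F^2\le4\nu_1,\qquad\|B(:,j,:)\|_F^2\le4\nu_2. \tag{A1}$$

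**Proof.** The map $H\mapsto P^\perp HQ^\perp$ is an orthogonal projection, which gives the first identity. Since $LQ^\perp=0$, we have $X=L'Q^\perp=P'X$. Hence $K=P^\perp X=AX$.

Next, $A=(P'-P)P'$. So the squared norm of a row of $\mathbf A$ is at most that of the same row of $\mathbf P'-\mathbf P$, which is at most $2\nu_1+2\nu_1$. The statements for $Y,B$ are symmetric. The remaining bounds hold because projections are contractions. $\square$

Let $\mathcal T=\{J:P_0^\perp JQ_0^\perp=0\}$. Let $\mathcal H$ be the set of tensors $J+K$ of Frobenius norm at most one such that

- $J\in\mathcal T$ and $\|J\|_F\le1$;
- $K=AX=YB$ for some $A,B$ satisfying (A1) and some $X,Y$ of Frobenius norm at most one.

The set $\mathcal H$ is symmetric and contains the unit ball of $\mathcal T$. By Lemma A1, it also contains $(L'-L_0)/\|L'-L_0\|_F$ for every $L'\in\mathcal L\setminus\{L_0\}$.

A *walk* is a finite sum $D=\sum_t\xi_t\alpha_te_t$, where the $\xi_t$ are independent uniform signs. The length $\alpha_t\ge0$ and the standard basis vector $e_t$ are functions of $\xi_1,\dots,\xi_{t-1}$. Write $V_D=\sum_t\alpha_t^2$.

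We use the noncommutative Burkholder–Gundy inequality in the form proved by Pisier [23]. For every even $p\ge2$ and every finite sequence of real matrix martingale differences $\Delta_t$,

$$\mathbb E\sum_l\sigma_l\Big(\sum_t\Delta_t\Big)^p\le(C_0p)^p\max\Big\{\mathbb E\operatorname{tr}\Big(\sum_t\Delta_t\Delta_t^\top\Big)^{p/2},\ \mathbb E\operatorname{tr}\Big(\sum_t\Delta_t^\top\Delta_t\Big)^{p/2}\Big\}. \tag{A2}$$

Rectangular matrices are covered by padding with zeros.

**Lemma A2.** *With $\tau=C_1\sqrt{\nu\log^3(e/\nu)}$, every walk satisfies*

$$\mathbb E\sup_{H\in\mathcal H}\langle H,D\rangle\le\tau\sqrt{\mathbb EV_D}. \tag{A3}$$

**Proof.** Write $v=\mathbb EV_D$ and $e_t=e_{i_tj_tk_t}$.

*(A) The part in $\mathcal T$.* The orthogonal projection of $e_{ijk}$ onto $\mathcal T$ has squared norm at most $(P_0)_{ii1}+(Q_0)_{jj1}\le2\nu$. Martingale differences are orthogonal, so $\mathbb E\sup_J\langle J,D\rangle\le\sqrt{2\nu v}$.

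*(B) Splitting the walk.* Ignore steps with $\alpha_t=0$. Define the running sums

$$a_t=\sum_{t'\le t:\ i_{t'}=i_t}\alpha_{t'}^2,\qquad b_t=\sum_{t'\le t:\ j_{t'}=j_t}\alpha_{t'}^2.$$

Let $\bar a_i$ and $\bar b_j$ be the totals for the indices $i$ and $j$, so that $\sum_i\bar a_i=\sum_j\bar b_j=V_D$.

Call $t$ a *row step* if $a_t\ge b_t$. This property depends only on $\xi_1,\dots,\xi_{t-1}$. Let $D'$ be the sum of the row steps and let $D''=D-D'$. Using one factorization of $K$ for each part gives

$$\langle K,D\rangle=\langle X,A^\top D'\rangle+\langle Y,D''B^\top\rangle\le\|A^\top D'\|_F+\|D''B^\top\|_F.$$

We bound the first term. The second is treated identically after transposition.

Let $p$ be the least even integer with $p\ge4\log(e/\nu)$. Put $\theta=1-2/p\in[1/2,1)$ and $q=2/\theta$, so that $1/p+1/q=1/2$.

For a row step $t$, define $\ell_t\in\mathbb Z$ by $2^{\ell_t-1}<a_t\le2^{\ell_t}$, and say that $t$ *visits* the pair $(i_t,\ell_t)$. Only finitely many pairs can occur. Using these pairs as first indices, define

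$$G=\sum_{\text{row steps }t}\xi_t\,\alpha_t\,2^{-\theta\ell_t/2}\,e_{(i_t,\ell_t),j_t,k_t}.$$

Let $F$ have the entry $2^{\theta\ell/2}$ at position $(i,(i,\ell),1)$ for each visited pair $(i,\ell)$, and zeros elsewhere. Then $D'=FG$.

*(C) The bound on $G$.* The matrix $\mathbf G$ is a sum of martingale differences. Both of its square functions in (A2) are diagonal, and each diagonal value is repeated $n_3$ times.

The steps visiting $(i,\ell)$ have $\sum\alpha_t^2\le2^\ell$. So the value for this pair is at most $2^{(1-\theta)\ell}=2^{2\ell/p}$. Visited pairs satisfy $2^\ell<2\bar a_i$. The $(p/2)$-th powers of the row values therefore sum to at most $4V_D$.

For a row step we have $2^{\ell_t}\ge a_t\ge b_t$. So the value for the column index $j$ is at most

$$\sum_{t:\ j_t=j}\alpha_t^2\,b_t^{-\theta}\le\int_0^{\bar b_j}x^{-\theta}\,dx=\frac p2\,\bar b_j^{\,2/p}.$$

The $(p/2)$-th powers of the column values sum to at most $(p/2)^{p/2}V_D$. Since $p\ge4$, inequality (A2) gives

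$$\big(\mathbb E\|G\|_{(p)}^p\big)^{1/p}\le C_0\,p^{3/2}\,v^{1/p}. \tag{A4}$$

*(D) The bound on $A^\top F$.* The matrix $\Phi=\mathbf F\mathbf F^\top$ is diagonal. Its value for the index $i$ is

$$\phi_i=\sum_{\ell:\ (i,\ell)\text{ visited}}2^{\theta\ell}\le\frac{(2\bar a_i)^\theta}{1-2^{-\theta}}\le5\,\bar a_i^{\,\theta}.$$

For $\|y\|_2\le1$, Jensen's inequality gives $(y^\top\Phi y)^{1/\theta}\le y^\top\Phi^{1/\theta}y$. Apply this to $y=\mathbf Ax$, and sum over an orthonormal eigenbasis $\{x\}$ of $\mathbf A^\top\Phi\mathbf A$. For every $A$ satisfying (A1), we get

$$\|A^\top F\|_{(q)}^q=n_3^{-1}\operatorname{tr}(\mathbf A^\top\Phi\mathbf A)^{1/\theta}\le\sum_i\phi_i^{1/\theta}\|A(i,:,:)\|_F^2\le5^{1/\theta}\cdot4\nu V_D. \tag{A5}$$

*(E) Conclusion.* Hölder's inequality for Schatten norms gives $\|A^\top D'\|_F\le\|A^\top F\|_{(q)}\|G\|_{(p)}$. By (A4), (A5) and Hölder's inequality for expectations,

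$$\mathbb E\sup_A\|A^\top D'\|_F\le\sqrt5\,(4\nu v)^{1/q}\,C_0\,p^{3/2}\,v^{1/p}\le2\sqrt5\,C_0\,p^{3/2}\,\nu^{1/2-1/p}\sqrt v.$$

Finally, $\nu^{-1/p}\le e^{1/4}$ and $p\le6\log(e/\nu)$. Together with (A), this proves (A3). $\square$

The next lemma holds for general sets of vectors.

**Lemma A3.** *Let $\mathcal H$ be a nonempty symmetric subset of the Euclidean unit ball of $\mathbb R^d$ that satisfies (A3) for all walks, with some $\tau>0$. Suppose that $\rho\le1/2$, $0<\eta\le1/20$ and $850\,\tau^2\log d\le\eta^4$. Then, with probability at least $1-d^{-10}/2$,*

$$\sum_{x\in\Omega}h_x^2\le\rho+5\eta\quad\text{for all }h\in\mathcal H.$$

**Proof.** *(A) A potential.* For $z\in\mathbb R^d$, define

$$\Psi(z)=\sup_D\ \mathbb E\Big[\sup_{h\in\mathcal H}\langle h,z+D\rangle-\tfrac12V_D\Big].$$

The outer supremum is over all walks, including the empty one. The function $\Psi$ is convex. By (A3), for all $h\in\mathcal H$,

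$$\langle h,z\rangle\le\Psi(z)\le\|z\|_2+\tau^2/2.$$

Consider the walk that first steps by $\pm\alpha e_x$ and then follows a nearly optimal walk from the point reached. It shows that

$$\Psi(z+\alpha e_x)+\Psi(z-\alpha e_x)\le2\Psi(z)+\alpha^2.$$

Fix a subgradient $g(z)$ of $\Psi$ at every $z$. Since $\Psi(z-\alpha e_x)\ge\Psi(z)-\alpha g_x(z)$, we obtain

$$\Psi(z+\alpha e_x)\le\Psi(z)+\alpha g_x(z)+\alpha^2\qquad(\alpha\in\mathbb R). \tag{A6}$$

*(B) Greedy descent.* Fix $h\in\mathcal H$ and put $\gamma_m=2^{-m}\tau$. Start from $z=0$ and run phases $m=1,2,\dots$. In phase $m$, as long as some coordinate satisfies $|h_x-g_x(z)|>2\gamma_m$, add $\gamma_m\operatorname{sgn}(h_x-g_x(z))\,e_x$ to $z$.

By (A6), each such step lowers $\Psi(z)-\langle h,z\rangle$ by at least $\gamma_m^2$. This quantity is nonnegative and starts at no more than $\tau^2/2$. So every phase ends, and the numbers $k_m$ of steps satisfy $\sum_mk_m\gamma_m^2\le\tau^2/2$.

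Let $g^m$ be the value of $g(z)$ at the end of phase $m$, and put $g^0=0$. Then

$$\|h-g^m\|_\infty\le2\gamma_m\qquad(m\ge0).$$

For $m=0$, this holds because symmetry and (A3), applied to one-step walks, give $\|h\|_\infty\le\tau$.

Record the first $m$ phases as a word. Its letters are the $2d$ signed coordinates and one end-of-phase symbol. The word determines $m$ and $g^1,\dots,g^m$ without reference to $h$. Its length is $\lambda_m=\sum_{m'=1}^m(k_{m'}+1)$, and

$$\sum_{m\ge1}\gamma_m^2\lambda_m=\frac43\sum_{m\ge1}(k_m+1)\gamma_m^2\le\frac43\Big(\frac12+\frac13\Big)\tau^2\le2\tau^2. \tag{A7}$$

*(C) Approximation with small relative error.* Put $\Lambda=2+2/\eta$. Let $I_m$ be the set of coordinates $x$ for which $m$ is the first index with $|g_x^m|\ge\Lambda\gamma_m$. These sets are disjoint, and $I_0$ is empty. If $x$ lies in none of them, then $|h_x|\le(\Lambda+2)\gamma_m$ for all $m$, so $h_x=0$.

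For $x\in I_m$ we have $|h_x|\ge2\gamma_m/\eta$. Therefore

$$|g_x^m-h_x|\le\eta|h_x|,\qquad|g_x^m|\le|g_x^{m-1}|+6\gamma_m\le(2\Lambda+6)\gamma_m\le5\gamma_m/\eta. \tag{A8}$$

*(D) The union bound.* Work in the Bernoulli model. For a fixed vector $f$ with $0\le f_x\le b$, convexity of the exponential gives

$$\mathbb E\exp\Big(\frac\eta b\sum_{x\in\Omega}f_x\Big)\le\exp\Big(\frac{\rho(e^\eta-1)}b\sum_xf_x\Big).$$

Since $e^\eta-1\le\eta(1+\eta)$, Markov's inequality shows that, outside an event of probability at most $e^{-u}$,

$$\sum_{x\in\Omega}f_x\le(1+\eta)\rho\sum_xf_x+bu/\eta. \tag{A9}$$

Consider any word that records the first $m$ phases for some $h\in\mathcal H$ and some $m\ge1$, and let $\lambda$ be its length. It determines the vector $f_x=(g_x^m)^2\,1_{x\in I_m}$. Apply (A9) to this vector with $b=25\gamma_m^2/\eta^2$ and $u=17\lambda\log d$.

There are at most $(2d+1)^\lambda\le d^{3\lambda}$ words of length $\lambda$. The total failure probability is thus at most $\sum_{\lambda\ge1}d^{-14\lambda}\le2d^{-14}$. Under Assumption 2 it is at most $2d^{-12}\le d^{-10}/2$.

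Outside the failure event, fix $h$ and sum (A9) over $m$. By (A7) and (A8),

$$(1-\eta)^2\sum_{x\in\Omega}h_x^2\le(1+\eta)^3\rho+850\,\eta^{-3}\tau^2\log d\le(1+\eta)^3\rho+\eta.$$

For $\eta\le1/20$ we have $(1+\eta)^3/(1-\eta)^2\le1+6\eta$ and $(1-\eta)^{-2}\le2$. The claim follows because $\rho\le1/2$. $\square$

**Lemma A4.** *Let $L+S+E=L'+S'+E'$ and $H=L'-L$. Let $W,W'$ be 0–1 tensors with $W\odot S=S$ and $W'\odot S'=S'$. Suppose that $\|W\odot H\|_F^2$ and $\|W'\odot H\|_F^2$ are at most $\beta\|H\|_F^2$, where $0<\beta<1/2$. Then*

$$(1-2\beta)\max\big\{\|L'-L\|_F^2,\ \|S'-S\|_F^2\big\}\le\|E'-E\|_F^2.$$

**Proof.** Put $F=S'-S$, $O=W+W'-W\odot W'$ and $b=2\beta$. The quantity $\Delta=b\|H\|_F^2-\|O\odot H\|_F^2$ is nonnegative, because

$$\Delta=\big(\beta\|H\|_F^2-\|W\odot H\|_F^2\big)+\big(\beta\|H\|_F^2-\|W'\odot H\|_F^2\big)+\|W\odot W'\odot H\|_F^2. \tag{A10}$$

We have $E-E'=H+F$ and $\langle H,F\rangle=\langle O\odot H,F\rangle$. Expanding the squares gives

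$$\begin{aligned}\|E'-E\|_F^2-(1-b)\|H\|_F^2&=\|O\odot H+F\|_F^2+\Delta,\\ \|E'-E\|_F^2-(1-b)\|F\|_F^2&=b^{-1}\big(\|O\odot H+bF\|_F^2+\Delta\big).\end{aligned} \tag{A11}$$

Both right sides are nonnegative. $\square$

The last lemma is the classical relation between enclosing balls and variance.

**Lemma A5.** *Let $\mathcal M\subset\mathbb R^d\times\mathbb R$ be compact and convex, and let $(y^*,u^*)$ maximize $u-\|y\|_2^2$ over $\mathcal M$. If $(x,\|x\|_2^2)\in\mathcal M$, then $\|x-y^*\|_2^2\le u^*-\|y^*\|_2^2$.*

**Proof.** The derivative of the objective at $(y^*,u^*)$ in the direction of $(x,\|x\|_2^2)$ is nonpositive. That is, $\|x\|_2^2-u^*-2\langle y^*,x-y^*\rangle\le0$. This rearranges to the claim. $\square$

#### Appendix A.1.2. Proof of Theorem 1

Take $\eta=\varepsilon/10$ and $c=10^{-4}/(850C_1^2)$. By Lemmas A2 and A3, with probability at least $1-d^{-10}/2$,

$$\|\mathcal P_\Omega H\|_F^2\le(\rho+\varepsilon/2)\|H\|_F^2\quad\text{for all }H\in\mathcal T\cup(\mathcal L-L_0). \tag{A12}$$

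This event does not involve $\delta$, $S_0$ or $E_0$. On it, the decomposition $(L_0,S_0,E_0)$ is admissible.

By (5), Lemma A4 applies to any two admissible decompositions, with $W,W'$ the indicators of the supports of $S,S'$. In particular, the admissible set is bounded. Let $\mathcal M$ be the closed convex hull of the points $(L,\|L\|_F^2)$ over all admissible decompositions.

Take two independent samples from any finitely supported distribution on admissible decompositions. By Lemma A4,

$$\mathbb E\|L\|_F^2-\|\mathbb EL\|_F^2=\tfrac12\mathbb E\|L-L'\|_F^2\le\frac{\frac12\mathbb E\|E-E'\|_F^2}{1-2\beta}=\frac{\mathbb E\|E\|_F^2-\|\mathbb EE\|_F^2}{1-2\beta}\le\frac{\delta^2}{1-2\beta}. \tag{A13}$$

By continuity, $u-\|y\|_2^2\le\delta^2/(1-2\beta)$ throughout $\mathcal M$. Lemma A5 then gives a ball of radius $\delta/\sqrt{1-2\beta}$ that contains every admissible $L$. The smallest enclosing ball has at most this radius, and it contains $L_0$. This proves the bound for $\hat L$. The same argument with $S$ in place of $L$ proves the bound for $\hat S$. $\square$

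### Appendix A.2. Proof of Theorem 2

*(I).* A nonzero projection matrix has trace at least one. So $\mathcal L\ne\{0\}$ forces $\nu_i\ge1/(n_in_3)$. The projections onto constant vectors then show that all constant tensors lie in $\mathcal L$.

Let $(\Omega_+,\Omega_-)$ be a uniformly random pair of disjoint sets of size $\rho d$. Each of the two sets is uniformly distributed. For $\gamma,\kappa>0$, put

$$L_\pm=\pm\gamma\mathbb 1,\qquad S_\pm=\mp2\kappa\,1_{\Omega_\pm},\qquad E_\pm=\pm\big(\kappa\,1_{\Omega_+\cup\Omega_-}-\gamma\mathbb 1\big).$$

Both triples sum to $M=\kappa(1_{\Omega_-}-1_{\Omega_+})$. We use two choices of $\gamma$.

- For $\gamma=\kappa$, we have $\|E_\pm\|_F^2=(1-2\rho)\kappa^2d$ and $\frac14\|L_+-L_-\|_F^2=\kappa^2d$.
- For $\gamma=2\rho\kappa$, we have $\|E_\pm\|_F^2=2\rho(1-2\rho)\kappa^2d$ and $\frac14\|S_+-S_-\|_F^2=2\rho\kappa^2d$.

In each case, choose $\kappa$ so that $\|E_\pm\|_F=\delta$. The two targets are then at distance $2\delta/\sqrt{1-2\rho}$. So any estimate is at distance at least $\delta/\sqrt{1-2\rho}$ from one of them. For one fixed sign, this happens with probability at least $1/2$.

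*(II).* Split the first index set into groups of size $b$. Let $P$ be the projection whose first frontal slice averages within groups and whose other slices vanish. Then $P_{ii1}=1/b$.

Partition the positions into $d/b$ cells of the form (group)$\times\{j\}\times\{k\}$. With independent uniform signs $\xi_B$, put

$$L=P+\gamma\sum_{\text{cells }B}\xi_B1_B.$$

Then $PL=L$. Hence $\mathbf L$ and $\mathbf P$ have equal rank for small $\gamma$, and the projection onto the row space of $\mathbf L$ tends to $\mathbf P$ as $\gamma\to0$. So for small $\gamma>0$, all these finitely many tensors lie in $\mathcal L$.

If a cell $B$ is contained in $\Omega$, the data do not depend on $\xi_B$. The estimator then fails with conditional probability at least $1/2$. In the Bernoulli model, the probability that no cell is contained in $\Omega$ is $(1-\rho^b)^{d/b}\le e^{-\sqrt d/b}$. Pass to Assumption 2, and fix the signs for which the failure probability is largest. $\square$

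### Appendix A.3. Proof of Theorem 3

*(A) The truth is feasible.* Assume (A12), and take $(L,S,E,W,P,Q)=(L_0,S_0,E_0,1_\Omega,P_0,Q_0)$. Constraints (C1) and (C2) hold. Constraint (C3) follows from (A12) on $\mathcal T$. In case (II), constraint (C4b) holds by hypothesis.

Constraint (C4a) says that $\|Z\|_{\rm sp}\le\zeta$. This norm is the largest spectral norm of the $n_3$ slices $\hat Z$ of the Fourier transform of $Z$ along its third index.

For complex unit vectors $x,y$, the number $\operatorname{Re}(x^*\hat Zy)$ is a linear form in the entries of $Z$ whose squared coefficients sum to at most $n_3$. In the Bernoulli model, Hoeffding's inequality shows that it exceeds $\zeta/2$ with probability at most $e^{-\zeta^2/(2n_3)}$.

The two unit spheres have $1/4$-nets of size at most $9^{2n_{(1)}}$ each, and the norm of $\hat Z$ is at most twice the maximum over these nets. So (C4a) fails with probability at most

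$$n_3\,9^{4n_{(1)}}\,e^{-18(n_{(1)}+\log d)}\le d^{-17}.$$

Under Assumption 2, it fails with probability at most $d^{-10}/2$.

Finally, (A12) with $H=-L_0$ gives $\|L_0\|_F\le\sqrt2(\|M\|_F+\delta)$. The squared Frobenius norm of each $\Gamma$ is the trace of the matrix it factors. So the norm constraint can be met when $C$ is large. Evaluation at this solution is therefore a pseudo-expectation.

*(B) A sum-of-squares form of Lemma A4.* Take two copies of the unknowns and of the equations, the second marked by primes. Write $f\preceq g$ if $g-f$ is a sum of squares plus polynomial multiples of the constraint polynomials, with all degrees bounded by an absolute constant. This relation is preserved under addition and under multiplication by sums of squares of bounded degree.

We use three rules.

- Modulo the equations, $\|X\|_F^2=\|PX\|_F^2+\|P^\perp X\|_F^2$. The same holds for the other projections, acting on either side, and for single rows or columns.
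- We have $\|X+Y\|_F^2\preceq2\|X\|_F^2+2\|Y\|_F^2$.
- A matrix constrained to equal $\Gamma\Gamma^\top$ gives a sum of squares when its quadratic form is evaluated at a vector of polynomials.

Adopt the notation of Lemma A1. By the first two rules, its proof gives its identities modulo the equations. It also gives its bounds on squared Frobenius norms of tensors and slices in the sense of $\preceq$.

By (C3), we have $\langle Z,J\odot J\rangle\preceq\frac\varepsilon2\|H\|_F^2$. We claim that also

$$\langle Z,H\odot H-J\odot J\rangle\preceq\tfrac\varepsilon2\|H\|_F^2. \tag{A14}$$

*Case (I).* We use a spectral estimate familiar from matrix completion [24]. We have

$$H\odot H-J\odot J=2(PH)\odot(YB)+2(AX)\odot(YQ)+(AX)\odot(YB).$$

Counted with multiplicity, these are five products of the form $(A_1X_1)\odot(YB_1)$. In each of them, the rows of $\mathbf A_1$ have squared norm $\preceq4\nu_1$ and the columns of $\mathbf B_1$ have squared norm $\preceq4\nu_2$. Also $\|X_1\|_F^2\preceq\|H\|_F^2$ and $\|Y\|_F^2\preceq\|H\|_F^2$.

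Let $x_a$ be the Kronecker product of the $a$-th rows of $\mathbf A_1$ and $\mathbf Y$. Let $y_b$ be the Kronecker product of the $b$-th columns of $\mathbf X_1$ and $\mathbf B_1$. The $(a,b)$ entry of $(\mathbf A_1\mathbf X_1)\odot(\mathbf Y\mathbf B_1)$ is $\langle x_a,y_b\rangle$. With $\kappa=\sqrt{\nu_2/\nu_1}$, apply (C4a) to each coordinate of these vectors:

$$\frac1{n_3}\sum_{a,b}\mathbf Z_{ab}\langle x_a,y_b\rangle\preceq\frac\zeta{2n_3}\Big(\kappa\sum_a\|x_a\|_2^2+\kappa^{-1}\sum_b\|y_b\|_2^2\Big)\preceq4\zeta\sqrt{\nu_1\nu_2}\,\|H\|_F^2.$$

Summing over the five products proves (A14).

*Case (II).* Put $\kappa=\varepsilon/8$. We have $K=(P'-\tilde P)P'X-(P-\tilde P)P'X$. So the two copies of (C4b) give $\|K\|_F^2\preceq4\kappa^2\|H\|_F^2$.

Each entry of $Z$ has square $\preceq1$, because modulo $w^2=w$,

$$1-(w-\rho)^2=\big(1-(1-\rho)^2\big)w^2+(1-\rho^2)(1-w)^2.$$

Since $H\odot H-J\odot J=(H+J)\odot K$, the left side of (A14) is

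$$\langle Z\odot(H+J),K\rangle\preceq\frac\kappa2\|H+J\|_F^2+\frac1{2\kappa}\|K\|_F^2\preceq4\kappa\|H\|_F^2.$$

This again proves (A14).

In both cases we obtain $\|W\odot H\|_F^2\preceq\beta\|H\|_F^2$. Exchanging the two copies gives the same bound for $W'$. Identities (A10) and (A11) hold modulo (C1). Therefore

$$(1-2\beta)\|L'-L\|_F^2\preceq\|E'-E\|_F^2,\qquad(1-2\beta)\|S'-S\|_F^2\preceq\|E'-E\|_F^2. \tag{A15}$$

Choose $k_0$ to exceed all degrees in these certificates.

*(C) The center.* Let $\tilde{\mathbb E}$ be a pseudo-expectation. The product functional $\tilde{\mathbb E}\otimes\tilde{\mathbb E}$ vanishes on multiples of the equations of either copy, up to degree $k_0$. It is nonnegative on squares, because its moment matrix is a principal submatrix of the Kronecker square of a positive semidefinite matrix.

Applying this functional to (A15) shows that (A13) holds with $\tilde{\mathbb E}$ in place of $\mathbb E$. The norm constraint bounds all moments, so

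$$\mathcal M=\big\{(\tilde{\mathbb E}L,\ \tilde{\mathbb E}\|L\|_F^2)\big\}$$

is compact and convex. By (A), it contains $(L_0,\|L_0\|_F^2)$. Lemma A5 now gives (7) for $\hat L$, and the same argument applies to $\hat S$. The two failure probabilities add up to at most $d^{-10}$. $\square$

### Appendix A.4. Proof of Corollary 1

The matrix $\tilde{\mathbf P}$ is a polynomial in $\tilde{\mathbf L}\tilde{\mathbf L}^\top$, so it comes from a projection tensor. By (9) and Weyl's inequality, it has the same rank as $\mathbf P_0$. It can be written as $\tilde{\mathbf L}\mathbf G$, where $\mathbf G$ has spectral norm at most $2/\sigma$. Since the ranks are equal,

$$\|\tilde{\mathbf P}-\mathbf P_0\|_{\rm sp}=\|\mathbf P_0^\perp\tilde{\mathbf P}\|_{\rm sp}=\|\mathbf P_0^\perp(\tilde{\mathbf L}-\mathbf L_0)\mathbf G\|_{\rm sp}\le\varepsilon/8.$$

For the last claim, take any sequence of solutions of (2) with $\|E_0\|_F\le\delta\to0$. Their objective values are at most that of $(L_0,S_0)$, so the sequence is bounded. Every limit point is feasible and optimal for the noiseless program, and hence equals $(L_0,S_0)$. Thus the solutions converge to $(L_0,S_0)$, uniformly in $E_0$. $\square$
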